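# The activation regularity needed for the echo state property in networks with random weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang proved that echo state networks with random weights are universal for very general continuous activations, and asked whether their networks have the echo state property. We answer this question for inputs of dimension at least two. If the weight distribution has full support and no atoms, their construction is universal with the echo state property if and only if the non-polynomial activation is Lipschitz and non-constant on some interval. For all other activations, the echo state property almost surely forces error at least 1/2 on a fixed target with one step of memory, whatever the width and the readout. An atom at zero in the weight distribution removes this obstruction. We also prove a converse to the classical contraction criterion. In particular, for a nowhere Lipschitz activation and non-parallel input weights, the echo state property holds exactly when the reservoir has no cycle. Finally, for Gaussian weights and activations of exact Hölder order $\alpha$, we show in every input dimension that the gap between solutions driven by the same input has optimal order $(\log n/n)^{1/(2-2\alpha)}$, where $n$ is the width.

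## I. Introduction

In reservoir computing, a recurrent network with fixed and usually random weights is driven by an input signal, and only a readout of its state is fitted to data. The basic model is the echo state network (ESN) [1],

$$
s_t=\phi(As_{t-1}+W_{\rm in}u_t+b),\qquad y_t=a\cdot s_t, \tag{1}
$$

with input $u_t\in[-1,1]^d$, state $s_t\in\mathbb R^n$ and an activation $\phi$ acting on each coordinate. The network has the *echo state property* (ESP) if each input history determines exactly one state history. This property makes the output a function of the input. The classical sufficient condition is that $\phi$ be $L$-Lipschitz and $L\|A\|<1$ [1], [2].

Universality together with the ESP was proved by Gonon and Ortega [3] for bounded Lipschitz activations and target-dependent weights, and by Gonon, Grigoryeva and Ortega [4] for ReLU networks with random weights. Li and Yang [5] gave a random construction that needs only a continuous non-polynomial activation of polynomial growth. They showed that its state equation has solutions and that these lie close together, but not that they are unique. They asked whether the ESP holds, and suggested that more regularity of the activation would be needed [5, Sections III-B and V].

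In this paper, we determine how far their theorem can be improved in this direction.

1. **The exact condition (Theorem III.2).** Let $d\ge2$, and let the weight distribution have full support and no atoms. The ESP can be added to the theorem of Li and Yang if and only if $\phi$ is Lipschitz and non-constant on *some* interval. Otherwise, almost surely, a network with the ESP approximates $u\mapsto\|u_{-1}\|_\infty$ no better than a constant does. This includes the Cantor and Weierstrass functions, both of which are covered by [5]. If weights vanish with positive probability, no regularity beyond continuity is needed.

2. **An obstruction for arbitrary reservoirs (Theorem III.6).** Suppose the rows of $W_{\rm in}$ are non-parallel and $\phi$ is not a polynomial on any interval. Then the ESP forces $\phi$ to be locally Lipschitz inside the operating range of every neuron on a cycle, however small $A$ is.

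3. **The size of the failure (Theorem IV.3).** For Gaussian weights, activations of exact Hölder order $\alpha$, and every $d\ge1$, the best possible gap between solutions has order $(\log n/n)^{1/(2-2\alpha)}$. The upper and lower bounds match, including the logarithm.

We compare these results with the closest earlier work. The necessary conditions known to us, such as the spectral radius condition of [1], hold automatically when $A$ is small. Chipera, Du and Tsapara [6] simulate leaky networks with truncated Cantor and Weierstrass activations, and leave a rigorous treatment of the Hölder case open. They observe convergence for the Cantor function on sampled inputs. This is compatible with our results, because the ESP concerns all inputs. A persistent distance between trajectories also appears in the mean-field theory of binary networks [7].

Our lower bounds in Section III use difference operators that remove one ridge function at a time, a classical device [8], [9]. We combine it with a control argument that keeps a connected set of states from shrinking. Our positive result adapts the chain of approximate identities in [3], and uses the density of random samples as in [10].

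### A. Notations

We write $\|\cdot\|$ for the sup-norm and its operator norm, and $\|\cdot\|_p$ for the $\ell^p$ norm. Let $U=[-1,1]^d$ and $\mathbb Z_-=\{\dots,-1,0\}$, and give $U^{\mathbb Z_-}$ the product topology. We put $u_{i:j}=(u_i,\dots,u_j)$ and $\Delta_h\phi(z)=\phi(z+h)-\phi(z)$. Activations are always continuous, and intervals have positive length. The rows of $W_{\rm in}$ are $q_1,\dots,q_n$, and

$$
z_i(s,u)=(As)_i+q_i\cdot u+b_i,\qquad f_u(s)=\big(\phi(z_i(s,u))\big)_{i\le n}.
$$

The graph of $A$ has an edge $i\to j$ when $A_{ji}\ne0$. Loops count as cycles.

## II. Echo states and random reservoirs

A continuous causal time-invariant operator is determined by its output at time zero [2]. We therefore take the targets to be continuous functionals $F:U^{\mathbb Z_-}\to\mathbb R$.

**Definition II.1.** A *state set* is a non-empty compact set $K\subset\mathbb R^n$ with $f_u(K)\subset K$ for all $u\in U$. The network has the *ESP on $K$* if every $u\in U^{\mathbb Z_-}$ has exactly one solution $(s_t(u))_{t\le0}$ of (1) in $K$.

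This is the compact formulation of [1]. For bounded $\phi$ and a large cube $K$, it is the same as uniqueness among all sequences, which is the definition in [5]. Our negative results in Section III hold for every state set.

The following facts are standard. They hold for any continuous update map $K\times U\to K$.

**Lemma II.2.** *Let $K$ be a state set.*

1. *Every input has a solution in $K$. If there are arbitrarily long words $u_1,\dots,u_T$ with $\operatorname{diam}f_{u_T}\circ\dots\circ f_{u_1}(K)\ge\eta$, then some input has two solutions in $K$ with $\|s_0-s_0'\|\ge\eta$.*
2. *If the ESP holds on $K$, these diameters tend to zero uniformly as $T\to\infty$, and $u\mapsto s_0(u)$ is continuous.*

*Proof.* Index longer and longer finite trajectories, or pairs of them, so that they end at time zero. A diagonal subsequence of the inputs and states converges, which proves (1) and the first claim in (2). If inputs converge, every limit point of their solutions solves the limiting equation. Uniqueness then gives continuity. ∎

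**Definition II.3.** The *singular set* $S$ consists of the points with no neighborhood on which $\phi$ is Lipschitz. We call $\phi$ *nowhere Lipschitz* if $S=\mathbb R$. We call it *rough* if there is no interval on which it is both Lipschitz and non-constant.

A rough function is constant on each interval disjoint from $S$. The Cantor function, extended by constants, is rough. So is every nowhere Lipschitz function, for example the Weierstrass function

$$
\mathcal W_\alpha(z)=\sum_{j\ge0}2^{-\alpha j}\cos(2^jz),\qquad 0<\alpha<1 .
$$

We next recall the construction of Li and Yang. Fix a distribution $\mu$ on $\mathbb R$ and a memory length $m$, and put $k=(m-1)d$. Let $\theta_i=(w_i,b_i)$, $i\ge1$, be independent samples from $\mu^{md+1}$. Write $w_i=(p_i,q_i)\in\mathbb R^k\times\mathbb R^d$, and let $W$ have rows $w_1,\dots,w_n$. A *decoder* is a measurable map $v:\mathbb R^{md+1}\to\mathbb R^k$. The *Li–Yang network* is (1) with input weights $q_i$, biases $b_i$ and

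$$
A_{ji}=\tfrac1n\,p_j\cdot v(\theta_i). \tag{2}
$$

This is the network of [5, Theorem III.9], where $v$ consists of the last $k$ coordinates of the map called $\varphi_{md}$. For $m=1$, we have $A=0$.

Put $x_t=\frac1n\sum_iv(\theta_i)s_{t-1,i}$ and $r_t=(x_t,u_t)$. Then $s_t=\phi(Wr_t+b)$, and solutions of (1) correspond bijectively to solutions of

$$
x_t=H_n(r_{t-1}),\qquad H_n(r)=\frac1n\sum_{i=1}^nv(\theta_i)\phi(w_i\cdot r+b_i). \tag{3}
$$

The map $H_n$ is meant to approximate the shift $\Pi r=(r_{d+1},\dots,r_{md})$. Let $r[l]$ denote the $l$-th block of $d$ coordinates, and set

$$
X=\{x\in\mathbb R^k:\ \|x[l]\|\le 2-l/m\ \text{ for }1\le l<m\}.
$$

The next lemma is a version of the main estimate in [5].

**Lemma II.4.** *Let $m\ge2$, $R\ge2$ and $\epsilon_0\le1/m$. Suppose that the coordinates of $H_n$ satisfy*

$$
|H_{n,j}(r)-r_{j+d}|\le\epsilon_0\quad\text{whenever }\|r\|\le R\text{ and }|r_{j+d}|\le2. \tag{4}
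$$

*Then $H_n(X\times U)\subset X$, and $K_n=\{\phi(Wr+b):r\in X\times U\}$ is a state set. Every solution with $\sup_t\|r_t\|\le R$ satisfies $x_t\in X$ and $\|r_t-u_{t-m+1:t}\|\le m\epsilon_0$.*

*Proof.* On $X\times U$, block $l$ of $H_n(r)$ is within $1/m$ of $r[l+1]$, which gives the first two claims. For a solution we have $r_t[m]=u_t$. Downward induction on $l$, for all $t$ at once, gives $\|r_t[l]-u_{t-m+l}\|\le(m-l)\epsilon_0$. ∎

## III. Universal approximation with the echo state property

We add the ESP to the conclusion of [5, Theorem III.9].

**Definition III.1.** The pair $(\phi,\mu)$ is *stably universal* in dimension $d$ if the following holds for every continuous $F:U^{\mathbb Z_-}\to\mathbb R$ and all $\epsilon,\delta\in(0,1)$. There are $m$, $n$ and a decoder such that, with probability at least $1-\delta$, the Li–Yang network has the ESP on some state set and admits a readout $a$ with $\sup_u|F(u)-a\cdot s_0(u)|\le\epsilon$.

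**Theorem III.2.** *Let $\phi$ be continuous and not a polynomial, and let $\mu$ have full support.*

1. *If $\phi$ is not rough, or if $\mu(\{0\})>0$, then $(\phi,\mu)$ is stably universal for every $d\ge1$. The solutions can be made unique among all bounded sequences if $\phi$ has at most linear growth. They can be made unique among all sequences if $\phi$ is bounded or $\mu(\{0\})>0$.*

2. *Let $\phi$ be rough, let $\mu$ have no atoms, and let $d\ge2$. For every $m$, $n$ and decoder, the following holds almost surely. If the network has the ESP on some state set, then every function $\psi:\mathbb R^n\to\mathbb R$ satisfies*

$$
\sup_{u\in U^{\mathbb Z_-}}\big|\psi(s_0(u))-\|u_{-1}\|\big|\ge\tfrac12. \tag{5}
$$

*In particular, for atomless $\mu$ and $d\ge2$, the pair $(\phi,\mu)$ is stably universal if and only if $\phi$ is Lipschitz and non-constant on some interval.*

The constant readout $\psi=1/2$ attains equality in (5). We first prove deterministic necessary conditions for the ESP, and then apply them to random weights.

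### A. Necessary conditions for general reservoirs

Near a singular point, one neuron can amplify a small perturbation by an arbitrarily large factor. The difficulty is that other neurons may cancel this amplification, since $A$ can have a large kernel. The following assumption rules out such cancellation. It is in force in Lemma III.4 through Theorem III.8.

**Assumption III.3.** The vectors $q_1,\dots,q_n$ are non-zero and pairwise non-parallel.

For $z\in\mathbb R$ and $\rho,\eta>0$, define

$$
M_i(z,\rho,\eta)=\inf\ \max_{\|\xi\|\le\rho}\Big|\Delta_h\phi(z+q_i\cdot\xi)+\sum_{j\ne i}g_j(q_j\cdot\xi)\Big|,
$$

where the infimum is over $h=\pm\eta$ and all continuous $g_j:\mathbb R\to\mathbb R$. Translating $\xi$ shows that

$$
M_i(z',\rho,\eta)\ge M_i(z,\rho/2,\eta)\quad\text{if }|z'-z|\le\rho\|q_i\|_1/2. \tag{6}
$$

**Lemma III.4.** *Fix $i$ and $\rho>0$.*

1. *If $z\in S$, then $M_i(z,\rho,\eta)/\eta\to\infty$ as $\eta\to0$.*
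2. *Suppose $\phi$ is not a polynomial on any interval, and let $Z\subset\mathbb R$ be bounded. There are $\kappa,\eta_0>0$ such that $M_i(z,\rho,\eta)\ge\kappa\eta$ for all $z\in Z$ and $\eta\le\eta_0$.*

*Proof.* Choose $\xi_1,\dots,\xi_n\in\mathbb R^d$ with $q_i\cdot\xi_j=1$ for all $j$ and $q_j\cdot\xi_j=0$ for $j\ne i$. Put $\rho'=\rho/\sum_j\|\xi_j\|$. In the expression defining $M_i$, take successive differences with steps $t\xi_j$, $j\neq i$, at the point $\xi=y\xi_i$. The step $t\xi_j$ removes $g_j$. Hence, for at least one choice of $h=\pm\eta$,

$$
|\Delta_t^{n-1}\Delta_h\phi(z+y)|\le2^{n-1}M_i(z,\rho,\eta)\quad\text{for all }|y|,|t|\le\rho'. \tag{7}
$$

(1) The difference in (7) equals $\pm\Delta_h\phi(z+y)$ plus a fixed linear combination of the terms $\Delta_h\phi(z+y+lt)$ with $1\le l<n$. Integrate it against a smooth probability density $\chi(t)$ supported in $[-\rho',\rho']$. For $l\ge1$,

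$$
\int\chi(t)\Delta_h\phi(z+y+lt)\,dt=\int\big(\chi(t-h/l)-\chi(t)\big)\phi(z+y+lt)\,dt=O(\eta),
$$

uniformly in $|y|\le\rho'$. Therefore

$$
|\Delta_h\phi(z+y)|\le2^{n-1}M_i(z,\rho,\eta)+O(\eta).
$$

Suppose $M_i/\eta$ is bounded along a sequence $\eta\to0$. Then $|\Delta_h\phi|\le L|h|$ on $[z-\rho',z+\rho']$ for a fixed $L$ and arbitrarily small $h\neq0$. Summing consecutive increments and letting $h\to0$ shows that $\phi$ is $L$-Lipschitz there. This contradicts $z\in S$.

(2) Fix $z$, and suppose $M_i/\eta\to0$ along a sequence $\eta\to0$. Summing increments in (7) shows that $\Delta_t^{n-1}\phi$ is constant on $[z-\rho',z+\rho']$ for each $|t|\le\rho'$. Thus $\Delta_t^n\phi=0$ on a fixed neighborhood of $z$ for all small $t$. On a smaller neighborhood, the mollifications of $\phi$ have vanishing $n$-th derivative. So $\phi$ is a polynomial there, a contradiction. This proves the claim for each single $z$ and every $\rho$. Uniformity follows from (6) and compactness. ∎

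Fix a state set $K$. A *cluster* is a pair $(\gamma,s)$, where $\gamma\subset K$ is compact and connected and $s\in\gamma$ is its base point. An input $u$ maps it to $(f_u(\gamma),f_u(s))$. Its *spread* at neuron $i$ is $\max_{s'\in\gamma}|(A(s'-s))_i|$.

**Lemma III.5.** *Let $A_{ji}\ne0$, $s\in K$, $\|u\|\le1-\rho$ and $z=z_i(s,u)$.*

1. *If $(\gamma,s)$ has spread at least $\eta$ at $i$, then some input within $\rho$ of $u$ maps it to a cluster with spread at least $|A_{ji}|M_i(z,\rho,\eta)$ at $j$.*
2. *If $M_i(z,\rho/2,\eta)>0$ for all small $\eta$, then the cluster $(\{f_{u'}(s):u'\in U\},f_u(s))$ has positive spread at $j$.*

*Proof.* By connectedness, there is $s'\in\gamma$ such that $h=A(s'-s)$ has $|h_i|=\eta$. Then

$$
\big(Af_{u+\xi}(s')-Af_{u+\xi}(s)\big)_j=\sum_lA_{jl}\,\Delta_{h_l}\phi\big(z_l(s,u)+q_l\cdot\xi\big),
$$

and (1) follows from the definition of $M_i$.

For (2), take a small vector $e$ with $\|e\|\le\rho/2$ and $q_i\cdot e\ne0$. With $h=W_{\rm in}e$, the same sum equals $(Af_{u+e+\xi}(s)-Af_{u+\xi}(s))_j$. It is non-zero for some $\|\xi\|\le\rho/2$. ∎

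We can now prove a converse to the contraction criterion.

**Theorem III.6.** *Suppose $\phi$ is not a polynomial on any interval and the ESP holds on $K$. If neuron $i$ lies on a cycle, then $\phi$ is locally Lipschitz in the interior of its operating range*

$$
R_i=\{z_i(s_{-1}(u),u_0):u\in U^{\mathbb Z_-}\}.
$$

*Proof.* Suppose that $z_*\in S$ lies in the interior of $R_i$.

**Step 1**: Return to the singular point.

The inputs with $\sup_t\|u_t\|<1$ form a convex dense subset of $U^{\mathbb Z_-}$. By Lemma II.2, their image in $R_i$ is a dense interval, so it contains $z_*$. Thus there are $\rho_0>0$ and an input $u^*$, with solution $s^*$, such that $\sup_t\|u_t^*\|\le1-2\rho_0$ and $z_i(s^*_{-1},u_0^*)=z_*$. Let

$$
\mathcal N=\{s\in K:|(A(s-s^*_{-1}))_i|\le\rho_0\|q_i\|_1\}.
$$

For each $s\in\mathcal N$, some input $u$ with $\|u\|\le1-\rho_0$ gives $z_i(s,u)=z_*$.

By Lemma II.2 and uniform continuity, we can choose a multiple $T\ge2$ of the cycle length and then $\rho\in(0,\rho_0]$ with the following property. Any $T-1$ successive inputs within $\rho$ of $u^*_{-T+1},\dots,u^*_{-1}$ map $K$ into $\mathcal N$.

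**Step 2**: Carry a perturbation around the cycle.

By Lemmas III.4(2) and III.5(1), there are $\kappa\in(0,1]$ and $\eta_0>0$ such that, for $\eta\le\eta_0$, spread at least $\eta$ at a neuron of the cycle can be turned into spread at least $\kappa\eta$ at the next. The input used can be taken within $\rho$ of any prescribed input of norm at most $1-\rho$.

Consider a cluster with base point in $\mathcal N$ and spread at least $\eta$ at $i$. Apply Lemma III.5(1) at an input that puts neuron $i$ at $z_*$. If $\eta$ is small, Lemma III.4(1) gives spread at least $\kappa^{1-T}\eta$ at the next neuron, and $\kappa^{1-T}\eta\le\eta_0$. Now follow the cycle for $T-1$ steps, using inputs within $\rho$ of $u^*_{-T+1},\dots,u^*_{-1}$. The resulting cluster again has base point in $\mathcal N$ and spread at least $\eta$ at $i$.

A starting cluster exists for small $\eta$, by Lemma III.5(2) applied to $s^*_{-2}$, $u^*_{-1}$ and the edge of the cycle entering $i$. Repeating the construction gives arbitrarily long words under which the image of $K$ has diameter at least $\eta/\|A\|$. This contradicts Lemma II.2. ∎

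A single singular point can therefore destroy the ESP. For example, take $\phi(z)=\tanh(\operatorname{sgn}(z)|z|^{0.99})$ and $b=0$. The ESP fails on $[-1,1]^n$ for every $A$ that has a cycle, since otherwise $0$ would be interior to every $R_i$.

**Corollary III.7.** *Let $\phi$ be nowhere Lipschitz. The network has the ESP on some state set if and only if the graph of $A$ has no cycle. In that case $s_0(u)$ depends only on $u_{-n+1:0}$.*

*Proof.* Each $R_i$ has non-empty interior because $q_i\ne0$, so Theorem III.6 excludes cycles. Conversely, without cycles every path has at most $n$ vertices. Repeated substitution in (1) then expresses $s_0$ as a continuous function of $u_{-n+1:0}$. Its range is a state set on which the ESP holds. ∎

The next theorem allows activations with flat pieces, such as the Cantor function.

**Theorem III.8.** *Let $\phi$ be rough and $d\ge2$. Suppose each column of $A$ either vanishes or has no zero entry off the diagonal. If the ESP holds on some state set, then (5) holds for every $\psi$.*

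*Proof.* By Lemma II.2, we may replace the state set by $K=\{s_0(u):u\in U^{\mathbb Z_-}\}$. Let $J$ index the non-zero columns of $A$. Call $j\in J$ *exposed* at $s\in K$ if $z_j(s,u)\in S$ for some $u$ with $\|u\|<1$.

**Step 1**: Find a state with at most one exposed neuron.

Suppose there is none. For a finite set $S_0\subset S$ and $\rho_0>0$, the sets

$$
E_j=\{s\in K:z_j(s,u)\in S_0\text{ for some }\|u\|<1-\rho_0\},\qquad j\in J,
$$

are open in $K$, because $q_j\neq0$. By compactness, we can fix $S_0$ and $\rho_0$ so that every state lies in at least two of them. For each $i\in J$, the sets $E_j$ with $j\ne i$ then cover $K$.

The Lebesgue number lemma and uniform continuity give $\rho\in(0,\rho_0]$ with the following property. For all $i\in J$, $s\in K$ and $\|u\|\le1-\rho_0$, there is $j\in J\setminus\{i\}$ such that

$$
f_{u'}(s)\in E_j\quad\text{whenever }\|u'-u\|\le\rho. \tag{8}
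$$

By Lemma III.4(1), for all small $\eta$ we have $|A_{ji}|M_i(z,\rho,\eta)\ge\eta$ for every $z\in S_0$ and all distinct $i,j\in J$.

Call a cluster *good* if, for some $i\in J$, its base point $s$ lies in $E_i$ and its spread at $i$ is at least $\eta$. Given a good cluster, choose $\|u\|<1-\rho_0$ with $z_i(s,u)\in S_0$, and choose $j$ by (8). Lemma III.5(1) gives an input that maps it to another good cluster. The same choices in Lemma III.5(2) show that a good cluster exists when $\eta$ is small. Iterating contradicts Lemma II.2.

**Step 2**: Find two inputs with the same final state.

Let $s$ be the state from Step 1. If $j\in J$ is not exposed at $s$, roughness and continuity imply that $f_u(s)_j$ is constant on $U$. Since $d\ge2$, there is $u'$ with $\|u'\|=1$ that is orthogonal to the input vector of the exposed neuron, if there is one. Then $f_0(s)$ and $f_{u'}(s)$ agree on $J$, and so $Af_0(s)=Af_{u'}(s)$.

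Take a history that leads to $s$ at time $-2$. Continue it by $0$ or by $u'$ at time $-1$, and by $0$ at time $0$. The two inputs give the same state $s_0$, while the target takes the values $0$ and $1$. ∎

Theorem III.8 applies almost surely whenever the entries of $A$ and $W_{\rm in}$ are independent and atomless. It thus covers the usual dense Gaussian reservoirs, at every spectral radius.

**Remark III.9.** Assumption III.3 cannot simply be dropped from Corollary III.7. Take $\phi=\mathcal W_\alpha$, $b=0$, $q_2=2q_1$ and

$$
A=\frac12\begin{pmatrix}1&-2^{-\alpha}\\2&-2^{1-\alpha}\end{pmatrix}.
$$

The two preactivations have the form $z_t$ and $2z_t$. Since $\mathcal W_\alpha(z)-2^{-\alpha}\mathcal W_\alpha(2z)=\cos z$, we get the contraction $z_t=\frac12\cos z_{t-1}+q_1\cdot u_t$. So the ESP holds.

**Remark III.10.** If $A$ is invertible, all $q_i\neq0$ and $\phi$ is nowhere Lipschitz, then the ESP fails on every state set $K$, even for $d=1$. Indeed, Lemma III.4(1) for a single neuron, (6) and compactness give

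$$
\max_{u\in U}|\Delta_{\pm\eta}\phi(z_i(s,u))|\ge\|A^{-1}\|\eta
$$

for all $i$, all $s\in K$ and small $\eta$. A compact connected set $\gamma\subset K$ with $\operatorname{diam}A\gamma\ge\eta$ contains $s,s'$ with $\|A(s'-s)\|=\eta$. Using a coordinate where this norm is attained, we find $u$ with $\operatorname{diam}Af_u(\gamma)\ge\eta$. Starting from $\gamma=\{f_u(s):u\in U\}$ and iterating, we conclude by Lemma II.2.

### B. Universality of random networks

We use the theorem of Leshno, Lin, Pinkus and Schocken [11]: if $\phi$ is continuous and not a polynomial, the span of the functions $\phi(w\cdot r+b)$ is dense in the continuous functions on any compact subset of a Euclidean space.

*Proof of Theorem III.2.* We begin with (2). Products of an atomless measure give zero mass to every hyperplane. Since $d\ge2$, Assumption III.3 holds almost surely. For $j\ne i$, the vector $p_j$ is independent of $\theta_i$. By (2), almost surely $A_{ji}\ne0$ whenever $v(\theta_i)\ne0$. So Theorem III.8 applies.

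We prove (1) in three steps.

**Step 1**: Choose the memory length and the readout.

By uniform continuity of $F$, there are $m\ge2$ and a continuous $F_m$ on $[-2,2]^{md}$ with $|F(u)-F_m(u_{-m+1:0})|\le\epsilon/3$. Choose $\epsilon_0\in(0,1/m]$ so that $F_m$ changes by at most $\epsilon/3$ over distances up to $m\epsilon_0$.

The samples $\theta_i$ are almost surely dense. By [11], almost surely for all large $n$, some $a$ satisfies

$$
|F_m(r)-a\cdot\phi(Wr+b)|\le\epsilon/3\quad\text{on }[-2,2]^{md}.
$$

By Lemma II.4, it remains to find a decoder for which (4) and uniqueness hold almost surely for all large $n$.

**Step 2**: Construct the decoder.

We choose a finite sum $g(y)=\sum_\nu\lambda_\nu\phi(\omega_\nu y+\beta_\nu)$ with $|g(y)-y|\le\epsilon_0/2$ on $[-2,2]$. If $\mu(\{0\})>0$, we take any such sum from [11]. Otherwise, $\phi$ is Lipschitz and non-constant on an open interval $I$, so $\phi'(z_0)\ne0$ at some $z_0\in I$. We then take

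$$
g(y)=\frac{\phi(z_0+\omega y)-\phi(z_0-\omega y)}{2\omega\phi'(z_0)},
$$

with $\omega>0$ small enough to give the required accuracy and $[z_0-2\omega,z_0+2\omega]\subset I$.

Let $e_1,\dots,e_{md}$ be the standard basis. For $\tau\in(0,1)$ and $j\le k$, let

$$
B_{j\nu}=\{(w,b):\|w-\omega_\nu e_{j+d}\|_1+|b-\beta_\nu|<\tau\}.
$$

If $\mu(\{0\})>0$, we also require $w\in\mathbb Re_{j+d}$ in this definition. In both cases $B_{j\nu}$ has positive probability $\pi_{j\nu}$. Set $v_j=\sum_\nu\lambda_\nu\mathbf 1_{B_{j\nu}}/\pi_{j\nu}$, so that

$$
H_{n,j}(r)=\sum_\nu\frac{\lambda_\nu}{n\pi_{j\nu}}\sum_{i\le n:\ \theta_i\in B_{j\nu}}\phi(w_i\cdot r+b_i). \tag{9}
$$

Almost surely, each inner sum has $(1+o(1))n\pi_{j\nu}$ terms. Each argument in it is within $\tau\max(1,\|r\|)$ of $\omega_\nu r_{j+d}+\beta_\nu$. Hence, for any given $R\ge2$ and all small enough $\tau$, condition (4) holds almost surely for large $n$.

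**Step 3**: Prove uniqueness.

If $\mu(\{0\})>0$, then $H_{n,j}(r)$ depends only on $r_{j+d}$. In any solution, $r_t$ is therefore determined by the last $m$ inputs.

In the other case, for small $\tau$ all arguments in (9) lie in $I$ when $\|r\|\le2$. So there is $\Lambda\ge1$, independent of $\tau$, such that for large $n$

$$
|H_{n,j}(r)-H_{n,j}(r')|\le\Lambda\big(|r_{j+d}-r'_{j+d}|+\tau\|r-r'\|\big),\qquad\|r\|,\|r'\|\le2 .
$$

If $\phi$ has at most linear growth, we enlarge $\Lambda$, still independently of $\tau$, so that also

$$
|H_{n,j}(r)|\le\Lambda\big(1+|r_{j+d}|+\tau\|r\|\big)\quad\text{for all }r. \tag{10}
$$

We now put $R=2m\Lambda^m$ and fix $\tau\le1/R$ small enough for all the preceding requirements.

For two solutions in $K_n$ with the same input, let $D_l=\sup_t\|r_t[l]-r'_t[l]\|$ and $D=\max_lD_l$. Then $D_m=0$ and $D_l\le\Lambda(D_{l+1}+\tau D)$. Therefore $D\le m\Lambda^m\tau D\le D/2$, so $D=0$.

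If (10) holds, the same induction shows that any bounded solution, with $D'=\sup_t\|r_t\|$, satisfies $D'\le m\Lambda^m(1+\tau D')$. Thus $D'\le R$, and the solution lies in $K_n$ by Lemma II.4. Finally, if $\phi$ is bounded, every solution is bounded. ∎

## IV. Sharp bounds for Hölder activations

In place of the ESP, Li and Yang show that their solutions agree up to a prescribed accuracy [5, Remark III.10]. We now find the best possible order of this agreement. In this section $\mu$ is the standard Gaussian distribution, and $m\ge2$ and $d\ge1$ are fixed. As in [5], the decoder is chosen before the width $n$ tends to infinity.

**Assumption IV.1.** The activation is bounded, and $|\Delta_h\phi|\le L|h|^\alpha$ for some $0<\alpha<1$. For every Borel set $E\subset\mathbb R$ of positive measure,

$$
\liminf_{h\to0}|h|^{-2\alpha}\int_E|\Delta_h\phi(z)|^2\,dz>0 .
$$

**Proposition IV.2.** *The function $\mathcal W_\alpha$ satisfies Assumption IV.1.*

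The proof is in the appendix. Following [5, Assumption III.8], we say that an integrable decoder has *accuracy* $\epsilon_0$ if $\bar H=\mathbb EH_n$ satisfies $\|\bar H(r)-\Pi r\|\le\epsilon_0$ on $[-2,2]^{md}$.

Averages of i.i.d. continuous functions on a compact cube converge uniformly almost surely if they have an integrable envelope [12]. So if the accuracy is at most $1/(2m)$, then Lemma II.4 applies almost surely for all large $n$. We define

$$
\Gamma_n=\sup\|x_0-x_0'\|,
$$

where the supremum is over all inputs and all pairs of solutions of (3) in $X$ for that input. The ESP on $K_n$ is equivalent to $\Gamma_n=0$.

**Theorem IV.3.** *Let Assumption IV.1 hold, and put $\eta_n=(\log n/n)^{1/(2-2\alpha)}$.*

1. *For every decoder of accuracy $1/(2m)$, there is $c>0$ such that almost surely $\Gamma_n\ge c\eta_n$ for all large $n$.*
2. *For every $\epsilon_0\in(0,1/(2m)]$, there are a bounded decoder of accuracy $\epsilon_0$ and a constant $C$ such that almost surely $\Gamma_n\le C\eta_n$ for all large $n$.*

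The rate comes from a balance. Sampling fluctuations turn a separation $\eta$ into one of order $\eta^\alpha\sqrt{\log n/n}$, and the two are equal at $\eta=\eta_n$. For the lower bound we need this to happen at every state, so we need a lower bound on fluctuations that fails with very small probability. It is proved in the appendix.

**Lemma IV.4.** *Given $c_0,C_0,Q>0$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $N=\lfloor n^{1/5}\rfloor$. Let $\zeta^1,\dots,\zeta^n$ be independent copies of a symmetric random vector $\zeta\in\mathbb R^N$ such that*

$$
\|\zeta\|\le C_0,\qquad\min_l\mathbb E\zeta_l^2\ge c_0,\qquad\mathbb E(g\cdot\zeta)^2\le C_0\|g\|_2^2\quad\text{for all }g\in\mathbb R^N. \tag{11}
$$

*Then $\mathbb P\big(\|\sum_i\zeta^i\|\le c\sqrt{n\log n}\big)\le n^{-Q}$.*

*Proof of Theorem IV.3.* Fix $\kappa>0$ so that $n^{1-\kappa\alpha}=o(\eta_n)$. The first three steps prove (1).

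**Step 1**: Construct a vector satisfying (11).

The accuracy condition implies that $v_1$ is not almost surely zero. Choose a bounded Borel set $B$ of positive probability on which $1/V\le|v_1|\le V$ for some $V$. Given $\theta=(p,q,b)$, let $\theta'=\theta$ if $\theta\notin B$. Otherwise, let $\theta'$ be a fresh sample conditioned to lie in $B$.

Let $\eta=c_1\eta_n$, where $c_1\in(0,1]$ will be chosen later. Fix $x,x+h\in X$ with $\|h\|=\eta$. For $1\le l\le N=\lfloor n^{1/5}\rfloor$, put $u^l=(l/N,0,\dots,0)\in U$ and

$$
G_l(\theta)=\eta^{-\alpha}\Delta_{p\cdot h}\phi(p\cdot x+q\cdot u^l+b),\qquad Y=v_1G,\qquad\zeta=Y(\theta)-Y(\theta').
$$

The vector $\zeta$ is symmetric. We check (11) for large $n$, with constants independent of $n,x,h$ and $c_1$. The first condition holds because $|G_l|\le L\|p\|_1^\alpha$ and $\zeta=0$ off $B$.

For the second condition, we use

$$
\mathbb E\zeta_l^2=2\mathbb E[\mathbf 1_BY_l^2]-2\big(\mathbb E[\mathbf 1_BY_l]\big)^2/\mathbb P(B).
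$$

We have $\mathbb E[\mathbf 1_BY_l]=\int\Psi G_l\,d\theta$ for a fixed bounded function $\Psi$ of bounded support. If $\Psi$ were smooth, the substitution $b\mapsto b-p\cdot h$ would bound this integral by $O(\eta^{1-\alpha})$. Approximating $\Psi$ in $L^1$ by smooth functions supported in a fixed ball shows that the integral tends to zero uniformly.

On $B$, both $|v_1|$ and the Gaussian density are bounded below. It therefore suffices to bound $\int_BG_l^2\,d\theta$ from below. Suppose this integral tends to zero along a sequence with $\eta\to0$. Pass to a subsequence along which $(x,u^l,h/\eta)\to(x_*,u_*,e)$. For a set of $(p,q)$ of positive measure, we have $p\cdot e\ne0$ and the section $B_{p,q}=\{b:(p,q,b)\in B\}$ has positive measure. For such $(p,q)$, apply Assumption IV.1 to $E=B_{p,q}+p\cdot x_*+q\cdot u_*$. Since $G_l$ is bounded and translation is continuous in $L^1$, we get

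$$
\liminf\int_{B_{p,q}}G_l^2\,db>0 .
$$

Fatou's lemma now gives a contradiction.

For the third condition, let $Z_l=q\cdot u^l+b$. If $l'\ne l$, then conditionally on $p$ and $Z_l$, the variable $Z_{l'}$ is Gaussian with variance

$$
\frac{(l-l')^2/N^2}{1+l^2/N^2}\ge\frac1{2N^2}.
$$

Shifting a Gaussian density of standard deviation $\sigma$ by $t$ changes it by at most $|t|/\sigma$ in $L^1$. Since $\phi$ is bounded,

$$
\big|\mathbb E[G_{l'}\mid p,Z_l]\big|\le CN\|p\|_1\eta^{1-\alpha}.
$$

Thus $|\mathbb EG_lG_{l'}|\le CN\eta^{1-\alpha}$ for $l\ne l'$, while $\mathbb EG_l^2\le C$. As $N^2\eta^{1-\alpha}\le n^{2/5}\sqrt{\log n/n}\to0$, the symmetric matrix $\mathbb EGG^\top$ has bounded absolute row sums. It follows that

$$
\mathbb E(g\cdot\zeta)^2\le2V^2\,\mathbb E(g\cdot G)^2\le C_0\|g\|_2^2 .
$$

**Step 2**: Show that every pair at distance $\eta$ can be kept apart.

Resample each $\theta_i$ independently as in Step 1, and put $\Sigma=\sum_{i\le n}Y(\theta_i)$ and $\Sigma'=\sum_{i\le n}Y(\theta_i')$. Condition on which $\theta_i$ lie in $B$ and on the values of the others. Then $\Sigma$ and $\Sigma'$ are independent and identically distributed, so Jensen's inequality gives

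$$
\mathbb P(\|\Sigma\|\le t)^2\le\mathbb P(\|\Sigma-\Sigma'\|\le2t).
$$

By Lemma IV.4, there is $c_2>0$, independent of $c_1$, such that $\|\Sigma\|\ge c_2\sqrt{n\log n}$ except with probability at most $n^{-2k\kappa-2}$.

Coordinate $l$ of $\eta^\alpha\Sigma/n$ is $H_{n,1}(x+h,u^l)-H_{n,1}(x,u^l)$. Outside the exceptional event, we therefore have

$$
\max_{u\in U}\|H_n(x+h,u)-H_n(x,u)\|\ge c_2\eta^\alpha\eta_n^{1-\alpha}=c_2c_1^{\alpha-1}\eta\ge2\eta, \tag{12}
$$

once $c_1$ is fixed small enough.

The set of pairs in $X^2$ at distance $\eta$ contains an $n^{-\kappa}$-net with $O(n^{2k\kappa})$ elements. By the Borel–Cantelli lemma, (12) holds on the whole net almost surely for large $n$. The $\alpha$-Hölder constant of $H_n$ in $x$ is at most

$$
L\Big(\max_{i\le n}\|p_i\|_1^\alpha\Big)\frac1n\sum_{i\le n}\|v(\theta_i)\|.
$$

By Gaussian tail bounds and the law of large numbers, this is almost surely at most $n$ for large $n$. Passing from the net to an arbitrary pair thus costs at most $2n^{1-\kappa\alpha}=o(\eta)$. Almost surely for large $n$, we conclude that

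$$
\max_{u\in U}\|H_n(x',u)-H_n(x,u)\|\ge\eta\quad\text{for all }x,x'\in X\text{ with }\|x'-x\|=\eta. \tag{13}
$$

**Step 3**: Iterate on connected sets.

A compact connected subset of $X$ of diameter at least $\eta$ contains a pair at distance exactly $\eta$. By (13), some input maps it to another such set. Start from $X$ and repeat. Lemma II.2(1), applied to (3), gives $\Gamma_n\ge c_1\eta_n$.

**Step 4**: Prove the upper bound.

Since $\phi$ is not constant, there is a smooth compactly supported $\chi$ such that the smooth function $\Phi(z)=\int\chi(b)\phi(z+b)\,db$ has $\Phi'(0)=1$. Let $\pi_\tau$ be the uniform density on $[-\tau,\tau]^{md}$, and let $\mathfrak g$ be the standard Gaussian density on $\mathbb R^{md+1}$. The decoder

$$
v(w,b)=\frac{3}{\tau^2}\,\frac{\pi_\tau(w)\chi(b)}{\mathfrak g(w,b)}\,\Pi w
$$

is bounded and compactly supported. It satisfies $\bar H(0)=0$, and the Jacobian of $\bar H$ is

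$$
\frac3{\tau^2}\int\Pi ww^\top\,\Phi'(w\cdot r)\,\pi_\tau(w)\,dw .
$$

This tends to $\Pi$ uniformly on $[-2,2]^{md}$ as $\tau\to0$. Fix $\tau$ so that $\bar H-\Pi$ is $(\epsilon_0/2)$-Lipschitz there. The decoder then has accuracy $\epsilon_0$.

The functions $r\mapsto v(\theta)\phi(w\cdot r+b)$ have a common $\alpha$-Hölder constant. Apply Hoeffding's inequality to their increments over all pairs in an $n^{-\kappa}$-net, and then the Borel–Cantelli lemma. Passing from the net to the whole cube costs $O(n^{-\kappa\alpha})=o(\eta_n)$. Almost surely for large $n$, we obtain

$$
\|(H_n-\bar H)(r)-(H_n-\bar H)(r')\|\le C\eta_n^{1-\alpha}\|r-r'\|^\alpha+\eta_n
$$

for all $r,r'\in[-2,2]^{md}$.

For two solutions with the same input, define $D_l$ and $D$ as in the proof of Theorem III.2. Then $D_m=0$ and

$$
D_l\le D_{l+1}+\epsilon_0D+C\eta_n^{1-\alpha}D^\alpha+\eta_n .
$$

Summing and using $m\epsilon_0\le1/2$ gives $D/\eta_n\le2m\big(C(D/\eta_n)^\alpha+1\big)$. Since $\alpha<1$, this bounds $D/\eta_n$ by a constant. ∎

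## V. Conclusions

For atomless weights and inputs of dimension at least two, the construction of Li and Yang is universal with the echo state property exactly when the activation is Lipschitz and non-constant on one interval. Some regularity is therefore necessary, as they expected, but it is only local, and an atom at zero makes it unnecessary. For activations of exact Hölder order, we have also found the optimal order of their weaker form of uniqueness.

Two questions remain. For scalar inputs, Theorem III.2(1), Remark III.10 and Theorem IV.3 all apply, but we have not shown that every rough activation prevents stable universality. Our lower bounds also choose the input after the weights are drawn, as the definition of the echo state property allows. Uniqueness for almost every input of a given random process may need less regularity.

## Appendix

### Proof of Proposition IV.2

The function $\mathcal W_\alpha$ is bounded, and

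$$
|\Delta_h\mathcal W_\alpha|\le\sum_j2^{-\alpha j}\min(2,2^j|h|)\le L|h|^\alpha .
$$

Let $I$ be an interval of length $2\pi2^{-J}$, where $J\ge0$ is an integer. In the series for $\Delta_h\mathcal W_\alpha$, the terms with $j<J$ sum to $O(|h|)$, and those with $j\ge J$ are orthogonal in $L^2(I)$. For small $h$, choose $j\ge J$ with $1\le2^j|h|<2$. This term is a sinusoid of amplitude

$$
2^{1-\alpha j}\sin(2^{j-1}|h|)\ge|h|^\alpha\sin(1/2).
$$

Hence

$$
\liminf_{h\to0}|h|^{-2\alpha}\int_I|\Delta_h\mathcal W_\alpha|^2\ge|I|/10 .
$$

Given $E$ of positive measure, the Lebesgue density theorem provides such an interval with $|I\setminus E|\le|I|/(20L^2)$. The corresponding lower limit over $E$ is then at least $|I|/20$. ∎

### Proof of Lemma IV.4

We use Talagrand's inequality in the form proved by Massart [13]. Let $Z=\sup_f|\sum_{i\le n}f(\zeta^i)|$, where $f$ ranges over a countable family with $\mathbb Ef=0$, $\mathbb Ef^2\le\sigma^2$ and $|f|\le M$. There is an absolute constant $C$ such that, for all $t>0$,

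$$
\mathbb P\Big(|Z-\mathbb EZ|\ge\tfrac12\mathbb EZ+C\big(\sigma\sqrt{nt}+Mt\big)\Big)\le2e^{-t}.
$$

Let $\beta\in(0,1)$, and let $\ell$ be the least even integer with $\ell\ge\beta\log n$. Put $\Theta=N^{1/\ell}$, so that $\Theta\to e^{1/(5\beta)}$ as $n\to\infty$. We take $Z=\|\sum_i\zeta^i\|_\ell$. The constants $c',C_1,C_2$ below depend only on $c_0$ and $C_0$.

Write $Z$ as a supremum over a countable dense subset of the dual unit ball. Each $g$ in this ball satisfies $\|g\|_2\le1$ and $|g\cdot\zeta|\le C_0\Theta$. By (11),

$$
\mathbb P\Big(|Z-\mathbb EZ|\ge\tfrac12\mathbb EZ+C_1\big(\sqrt{nt}+\Theta t\big)\Big)\le2e^{-t}. \tag{14}
$$

Integrating this tail bound gives

$$
(\mathbb EZ^\ell)^{1/\ell}\le\tfrac32\mathbb EZ+C_2\big(\sqrt{n\ell}+\Theta\ell\big). \tag{15}
$$

Next, expand the $\ell$-th power of one coordinate of $\sum_i\zeta^i$. By symmetry, every term has non-negative expectation. Keeping the terms in which $\ell/2$ distinct indices each occur twice gives

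$$
\mathbb E\Big(\sum_i\zeta^i_l\Big)^\ell\ge\binom n{\ell/2}\frac{\ell!}{2^{\ell/2}}\,c_0^{\ell/2}\ge\Big(\frac{\sqrt{c_0n\ell}}e\Big)^\ell .
$$

Summing over the $N$ coordinates, we get $(\mathbb EZ^\ell)^{1/\ell}\ge\Theta\sqrt{c_0n\ell}/e$. If $\beta$ is small and then $n$ is large, the last term in (15) is at most half of this lower bound. Hence

$$
\mathbb EZ\ge c'\,\Theta\sqrt{\beta n\log n}.
$$

Take $t=(Q+1)\log n$. Since $e^{1/(5\beta)}\sqrt\beta\to\infty$ as $\beta\to0$, we can fix $\beta$ so that $C_1(\sqrt{nt}+\Theta t)\le\mathbb EZ/4$ for all large $n$. By (14), with probability at least $1-n^{-Q}$,

$$
\Big\|\sum_i\zeta^i\Big\|\ge\frac Z\Theta>\frac{\mathbb EZ}{4\Theta}\ge\frac{c'}4\sqrt{\beta n\log n}.\qquad∎
$$
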